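# The Query Complexity of Convex–Concave Trilevel Learning with Level-Wise Zeroth Order Constraints: Distributed Soft Cuts and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed trilevel learning with zeroth order constraints, $N$ workers hold black-box losses, and a master must solve a nested problem from their function values. Existing guarantees concern stationary points of a surrogate problem. This work determines the number of values needed to solve the nested problem itself, for nonsmooth convex–concave min–max and min–max–min problems. When the levels have dimension of order $d$, the complexity of accuracy $\epsilon$ is
$$\widetilde\Theta\Big(d\cdot\min\Big\{\frac1{\epsilon^2},\; d+\frac{\sqrt N}{\epsilon},\; Nd\Big\}\Big),$$
with no relation imposed among $N$, $d$ and $\epsilon$. The middle term is attained by a new cutting plane method, whose cuts are valid only on average and are each generated by one worker. The dependence on $N$ in the lower bound comes from the fact that few adaptive linear measurements cannot determine the sign of a Gaussian determinant.

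## 1 Introduction

Trilevel learning (TLL) nests three optimization problems, so that each level anticipates the optimal responses of the levels below it. Jiao, Yang and Jian [1] introduced its distributed version with level-wise zeroth order constraints, in which no gradients are available. Their method, DTZO, builds cuts from function values and treats them as soft constraints. It reaches a stationary point of a penalty function whose cuts are frozen after a fixed time. Their analysis leaves open how many function values are needed to solve the nested problem.

This work answers the question for
$$\min_{x_1\in B_1}\ \max_{x_2\in B_2}\ \min_{x_3\in B_3}\ f(x_1,x_2,x_3),\qquad f=\frac1N\sum_{j=1}^N f_j. \tag{1}$$
Here $B_i$ is the Euclidean unit ball of $\mathbb R^{d_i}$, and $d=d_1+d_2+d_3$. Each $f_j$ is Lipschitz, convex in $(x_1,x_3)$ and concave in $x_2$. Problem (1) is TLL with objectives $f,-f,f$. The case $d_3=0$ is the general nonsmooth finite-sum saddle-point problem.

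**Complexity of Nonsmooth Nested Problems.** Stochastic subgradient methods solve (1) with $O(d/\epsilon^2)$ values. Cutting plane methods use $\widetilde O(Nd^2)$ values. Variance reduction gives rates of order $\sqrt N/\epsilon$, but it needs smooth losses or proximal oracles. Simulating each proximal call separately costs about $d^2$ values, which removes the gain. We show that this cost can be paid once for the whole run. The contributions are as follows.

**1.** A distributed algorithm solves (1) with $\widetilde O(d^2+d\sqrt N/\epsilon)$ function values and as many transmitted numbers. At $\epsilon=(Nd)^{-1/2}$, this improves both classical bounds by a factor of $\min\{N,\sqrt d\}$, up to logarithms.

**2.** A lower bound for adaptive randomized algorithms with exact values shows that the best of the three rates is optimal, up to logarithms, whenever $d_1$ and $d_2$ are of order $d$. It exceeds the single-function bounds [15, 16] by a factor of up to $N$.

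**3.** The same proofs determine the subgradient complexity. In every regime, the zeroth order constraints cost a factor $\widetilde\Theta(d)$.

## 2 Related Work

### 2.1 Distributed Zeroth Order Optimization

Federated zeroth order methods for one and two levels appear in [5, 6]. The two classical rates above follow from stochastic approximation [7] and cutting planes [8], with subgradients obtained by finite differences at a random point [9]. For smooth finite-sum games, variance reduction gives $\widetilde O(N+\sqrt N/\epsilon)$ gradients [10, 11], and high-dimensional lower bounds appear in [12]. For proximal oracles, see [13, 14].

Strong lower bounds for exact values are recent and concern a single function. Kerger [15] proved a nearly quadratic deterministic bound for Lipschitz convex minimization. A randomized bound of Zhang et al., stated in [16, Theorem 3.3], supplies the part of Theorem 2 that does not depend on $N$. For bilinear games, Dorn et al. [16] proved $\Omega(d\min\{d,\epsilon^{-1/2}\})$. The case $N=1$ of Lemma 4 improves this to $\widetilde\Omega(d\min\{d,\epsilon^{-1}\})$.

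Small singular values of Gaussian matrices were used for gradient lower bounds in [18]. A step from localization to sign stability also occurs in Vempala's membership-oracle bound [17].

### 2.2 Trilevel Learning

Gradient methods for TLL are developed in [3, 4], and cut-based distributed methods in [1, 2]. These works allow unrelated objectives at the three levels, assume smoothness, and prove stationarity guarantees. The class (1) is more restrictive in its objectives, but it requires no smoothness and admits global guarantees.

### 2.3 Cutting Plane Method

For sums of convex functions with full supports, the distributed cutting plane method of [19] uses $\widetilde O(Nd^2)$ bits. Our method borrows three ideas:

- the lifted space of projective splitting [20];
- continuous exponential weights [21];
- recursive regularization [22, 23].

The new step is a refinement rule under which every additional query to a worker reduces a single potential shared by all workers.

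## 3 Distributed Trilevel Zeroth Order Learning

**Assumption 1.** Each $f_j$ is 1-Lipschitz on $2B_1\times2B_2\times2B_3$. On that set it is jointly convex in $(x_1,x_3)$ and concave in $x_2$.

A query returns one value of one $f_j$ on this set. Computation at the master is not charged.

We solve (1) through three games, obtained by freezing no block, the first block, or the first two blocks. In each game, $x\in X$ collects the free minimizing variables and $y\in Y$ the free maximizing variables. The set $Z=X\times Y$ lies in the ball of radius 2 about the origin. Within a game, $d$ denotes the dimension of $Z$. For $z=(x,y)$, put
$$\operatorname{Gap}(z)=\max_{y'\in Y}f(x,y')-\min_{x'\in X}f(x',y),\qquad \partial f_j(z)=\partial_xf_j(z)\times\partial_y(-f_j)(z).$$
The gap is 2-Lipschitz. The operator $\partial f_j$ is monotone, and its elements have norm at most $\sqrt2$.

**Overview of the framework.** The master keeps a log-concave distribution over the solution and the workers' subgradients at the solution. Section 3.1 constructs the cuts that reweight it. Section 3.2 decides how many cuts to request from a worker. Section 3.3 gives the algorithm.

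### 3.1 Lifted Zeroth Order Cuts

**Proposition 1.** Let $p\in Z$ and $0<\rho\le1$. From $d+1$ values, worker $j$ can compute a random vector $g$ with $\|g\|\le1$ such that
$$\langle g-v,\,p-z\rangle\ge-e\qquad\text{for all }z\in Z,\ v\in\partial f_j(z),$$
where $e\ge0$ is a random variable with $\mathbb Ee\le\rho$. The proof is in Appendix C.

Fix $0<\mu\le1$ and $c=(c_x,c_y)\in Z$, and let $R(z)=\mu(z-c)$. Let $z^*$ be the saddle point on $Z$ of
$$f(x,y)+\tfrac\mu2\|x-c_x\|^2-\tfrac\mu2\|y-c_y\|^2 .$$
By the subdifferential sum rule, there are $v_j^*\in\partial f_j(z^*)$ whose mean $v^*$ satisfies
$$\langle v^*+R(z^*),\,p-z^*\rangle\ge0\qquad\text{for all }p\in Z. \tag{2}$$
Put $w_j^*=v_j^*-v^*$. Then $\|w^*\|^2\le2N$, and $w^*$ lies in
$$W=\Big\{w\in(\mathbb R^d)^N:\ \sum_jw_j=0\Big\}.$$
For $g$ as in Proposition 1, write $A=g+R(p)$, so that $\|A\|\le6$. Proposition 1 and (2) give
$$\langle A-w_j^*,\,p-z^*\rangle\ge\mu\|p-z^*\|^2-e. \tag{3}$$

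Fix scales $a,b>0$ and put $\eta=1/(50ab)$. For $\theta=(u,w)\in\mathbb R^d\times W$, define
$$|\theta|^2=\|u\|^2/a^2+\|w\|^2/b^2 .$$
A probability measure $\nu$ on $Z\times W$ is *admissible* if its density is proportional to $\exp(-|\theta|^2/2-V(\theta))$ for a finite convex function $V$.

Let $(z^\circ,w^\circ)$ be the barycenter of $\nu$. The **lifted zeroth order cut** of worker $j$ at $p$ is the affine function
$$\ell_p(u,w)=\eta\big[\langle A-w_j^\circ,\,u-p\rangle+\langle w_j-w_j^\circ,\,p-z^\circ\rangle\big]. \tag{4}$$
By (3),
$$\ell_p(z^*,w^*)\le\eta\big[\langle w_j^*-w_j^\circ,\,z^*-z^\circ\rangle-\mu\|p-z^*\|^2+e\big]. \tag{5}$$
The first term on the right can be large, so the hard constraint $\ell_p\le0$ may exclude the solution. However, this term does not depend on $p$, and it sums to zero over $j$. A maximum of cuts from one uniformly chosen worker can therefore be used as a penalty.

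### 3.2 Refining the Cuts

A *visit* to worker $j$ keeps $\nu$ and $(z^\circ,w^\circ)$ fixed. Start with $\ell\equiv-\infty$. For $m=1,2,\dots$, perform the following steps.

1. Let $C=\{\ell\le-m/5\}$.
2. If $\nu(C)>e^{-2m/5}$, let $p$ be the $u$-component of the barycenter of $\nu$ conditioned on $C$. Request the cut $\ell_p$, and replace $\ell$ by $\max\{\ell,\ell_p\}$.
3. Stop if $e^{-s}\,\nu\{\ell\le s\}\le e^{(2-m)/5}$ for every real $s$.

The first cut is taken at $p=z^\circ$. Its Lipschitz constant in the norm $|\cdot|$ is $\kappa=\eta a\|A-w_j^\circ\|$.

**Proposition 2.** If $\nu$ is admissible, the visit stops at some $m\le23\kappa^2+1$. It uses at most $m$ cuts, all at points with $\|p-z^\circ\|^2\le a^2m$. The final function $\ell$ satisfies
$$\int e^{-\ell}\,d\nu\le50(1+\kappa^2)\,e^{-m/10}. \tag{6}$$
The proof is in Appendix C.

### 3.3 Zeroth Order Distributed Algorithm

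A *stage* receives $R$, a point $z_0\in Z$, and a radius $0<r\le2$ with $\mu r\le1$. Let $S=\sqrt N$ if $N\ge2$, and $S=\mu r$ if $N=1$. In both cases $\|w^*\|^2\le2S^2$ and $\mu r\le S$. For a large absolute constant $C_0$, set
$$K=d+\Big\lceil\frac{1600\,S}{\mu r}\Big\rceil,\quad \Lambda=C_0\log\frac{8Nd}{\mu r^2},\quad M=K\Lambda,\quad a=\frac r{\sqrt M},\quad b=\frac S{\sqrt M},\quad\rho=ab .$$

**Algorithm 1: $\mathrm{Stage}(R,z_0,r)$.**

1. Let $\nu_0$ have density proportional to $\exp(-|(u-z_0,w)|^2/2)$ on $Z\times W$.
2. For $t=1,\dots,K$:
   - The master computes the barycenter $(z^t,w^t)$ of $\nu_{t-1}$ and draws a worker $j_t$ uniformly.
   - It visits $j_t$ with the measure $\nu_{t-1}$ and obtains a function $\ell^t$.
   - It sets $\nu_t\propto e^{-\ell^t}\nu_{t-1}$.
3. Return $\frac1K\sum_tz^t$.

**Algorithm 2: solving one game to accuracy $\epsilon$.**

1. Set $J=\lceil\log_2(4/\epsilon)\rceil$, $\alpha=\epsilon/(32(J+1))$ and $c_0=0$.
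2. For $s=0,\dots,J$, put
$$R_s(z)=\sum_{i=0}^s2^i\alpha\,(z-c_i),\qquad r_s=2^{1-s},\qquad c_{s+1}=\mathrm{Stage}(R_s,c_s,r_s).$$
3. Return $c_{J+1}$.

Each $R_s$ has the required form, with $\mu_s=(2^{s+1}-1)\alpha\le1$ and $2\alpha\le\mu_sr_s\le4\alpha$.

## 4 Theoretical Analysis

**Definition 1 ($\epsilon$-Solution).** Let $\Phi_2(x_1,x_2)=\min_{x_3}f$ and $\Phi_1(x_1)=\max_{x_2}\Phi_2$. A point $\hat x\in B_1\times B_2\times B_3$ is an $\epsilon$-solution if every level is $\epsilon$-optimal given the levels above it:
$$\Phi_1(\hat x_1)\le\min\Phi_1+\epsilon,\qquad\Phi_2(\hat x_1,\hat x_2)\ge\Phi_1(\hat x_1)-\epsilon,\qquad f(\hat x)\le\Phi_2(\hat x_1,\hat x_2)+\epsilon .$$

**Definition 2 (Query Complexity).** $Q$ is the least query budget with which a randomized algorithm finds an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying Assumption 1. Write
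$$\Psi(N,d,\epsilon)=\min\{\epsilon^{-2},\ d+\sqrt N/\epsilon,\ Nd\}.$$

Throughout, $c$ and $C$ in bounds denote positive absolute constants.

**Theorem 1 (Query and Communication Complexity).** For all $N$, all dimensions and $0<\epsilon\le1/2$,
$$Q\le C\,d\,\Psi(N,d,\epsilon)\log^3(Nd/\epsilon).$$
The same bound holds for the number of real numbers transmitted, counting both directions and every worker separately.

**Theorem 2 (Lower Bound).** There are absolute constants $k_0$ and $\epsilon_0>0$ such that, if $k=\min\{d_1,d_2\}\ge k_0$ and $0<\epsilon\le\epsilon_0$, then for every $N$,
$$Q\ge c\,k\,\Psi(N,k,\epsilon)\big/\log^6(k/\epsilon).$$
This holds even if only the first inequality of Definition 1 is required.

**Corollary 1.** Suppose in addition that $k\ge d/4$. Then $Q=\widetilde\Theta(d\,\Psi(N,d,\epsilon))$. If each query also returns an element of $\partial f_j$, the complexity is $\widetilde\Theta(\Psi(N,d,\epsilon))$.

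The proofs are in Appendices A and B.

**Discussion.** For $N\ge d$ there are three regimes.

| Accuracy | Function values, up to logarithms |
|---|---|
| $\epsilon\ge 1/\sqrt N$ | $d/\epsilon^2$ |
| $1/(d\sqrt N)\le\epsilon\le 1/\sqrt N$ | $d\sqrt N/\epsilon$ |
| $\epsilon\le1/(d\sqrt N)$ | $Nd^2$ |

For $N<d$ there is also a plateau at $d^2$, on the range $\sqrt N/d\le\epsilon\le1/\sqrt d$.

The instances that force the dependence on $N$ are bilinear. Arbitrary nonsmoothness at all $N$ workers thus adds only $\widetilde O(d^2)$ values to the complexity of the bilinear case, up to logarithmic factors.

## 5 Conclusion

The zeroth order and first order query complexities of distributed convex–concave min–max–min learning are determined up to logarithms, when the levels have comparable dimensions. The results concern queries and communication, and no bound on the master's running time is claimed. Very unequal dimensions, unrelated objectives at the three levels, and nonconvex losses remain open.

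## Appendix A. Proof of Theorem 1

### A.1 One stage

**Lemma 1.** Let $D=\|z^*-z_0\|$. The output $\hat z$ of Algorithm 1 satisfies
$$\mathbb E\|\hat z-z^*\|^2\le(3r^2+D^2)/16 .$$
The expected number of cuts is at most $25M(3+D^2/r^2)$.

*Proof.* Every $\nu_t$ is admissible. Let $m_t$ be the stopping index of visit $t$. We bound the potential
$$\mathcal P=-\log\int e^{-\sum_t\ell^t}\,d\nu_0$$
from both sides.

**A priori bounds.** By (4), each $\ell^t$ is $4\eta$-Lipschitz in $w$. Integration by parts over $W$ gives
$$w^t/b^2=-\mathbb E_{\nu_{t-1}}\nabla_w\sum_{s<t}\ell^s,$$
so $\|w^t\|\le4\eta Kb^2$. Put $\Gamma=6+4\eta Kb^2$. Every cut is then $\eta\Gamma$-Lipschitz in $u$, and every visit has $\kappa\le\eta a\Gamma$.

Let $\delta=\min\{a/4,\,1/(4\eta\Gamma)\}$. Both $\eta a\Gamma$ and $1/\delta$ are bounded by a fixed polynomial in $\Lambda$ and $8Nd/(\mu r^2)$. For large $C_0$, therefore,
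$$\Lambda\ge1+\log\big(50(1+\eta^2a^2\Gamma^2)\big),\qquad\Lambda\ge1+\log(1/\delta).$$

**Lower bound on $\mathcal P$.** We have $\mathcal P=-\sum_t\log\int e^{-\ell^t}d\nu_{t-1}$. Proposition 2 gives
$$\mathcal P\ge\frac1{10}\sum_tm_t-K(\Lambda-1). \tag{7}$$

**Upper bound on $\mathcal P$.** Define a probability measure $\pi$ as follows. Take $u$ uniform on $z^*+\delta(Z-z^*)$. Independently, take $w=w^*+\xi$, where $\xi$ is a centered Gaussian on $W$ with covariance $b^2I$. Jensen's inequality gives, for every run,
$$\mathcal P\le\mathrm{KL}(\pi\|\nu_0)+\sum_t\mathbb E_\pi\ell^t. \tag{8}$$
The normalizing constant of the $u$-marginal of $\nu_0$ is at most $\operatorname{vol}Z$, and $\|u-z^*\|\le4\delta\le a$ under $\pi$. Hence
$$\mathrm{KL}(\pi\|\nu_0)\le\frac{\|w^*\|^2}{2b^2}+\frac{D^2}{a^2}+1+d\log\frac1\delta\le M+\frac{MD^2}{r^2}+d\Lambda. \tag{9}$$

Consider visit $t$, and write $m=m_t$ and $j=j_t$. Replacing $z^*$ by $u$ increases each cut by at most $4\delta\eta\Gamma\le1$. Replacing $w^*$ by $w$ adds $\eta\langle\xi_j,p-z^t\rangle$ to the cut at $p$. By Proposition 2, these additions are at most $m$ centered Gaussians with standard deviations at most $\eta ab\sqrt m$. Their expected maximum is at most
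$$\eta ab\sqrt{2m\log m}\le m/50 .$$
Also,
$$\|p-z^*\|^2\ge\tfrac12\|z^t-z^*\|^2-a^2m,\qquad\eta\mu a^2=\frac{\mu r}{50S}\le\frac1{50}.$$
Let $e_t$ be the sum of the errors from Proposition 1 during the visit. Inequality (5) yields
$$\mathbb E_\pi\ell^t\le\eta\langle w_j^*-w_j^t,\,z^*-z^t\rangle-\frac{\eta\mu}2\|z^t-z^*\|^2+\frac{2m_t}{50}+\eta e_t+1. \tag{10}$$

**Taking expectations.** The first term of (10) has conditional mean zero, because $j_t$ is uniform and $w^*-w^t\in W$. Each cut has conditional expected error at most $\rho$, the number of cuts is bounded, and $\eta\rho=1/50$. Thus $\eta\,\mathbb Ee_t\le\mathbb Em_t/50$.

Combining (7)–(10) and using $d\le K$ gives
$$\frac1{25}\,\mathbb E\sum_tm_t+\frac{\eta\mu}2\,\mathbb E\sum_t\|z^t-z^*\|^2\le M\Big(3+\frac{D^2}{r^2}\Big).$$
This bounds the number of cuts. The distance bound follows from convexity of the squared norm and
$$\frac{2M}{\eta\mu K}=\frac{100\,rS}{\mu K}\le\frac{r^2}{16}.\qquad\square$$

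### A.2 From stages to the gap

Let $z_s^*$ be the saddle point associated with $R_s$. For $s\ge1$, apply (2) at $z_s^*$ with $p=z_{s-1}^*$, and at $z_{s-1}^*$ with $p=z_s^*$. Adding the two inequalities and using monotonicity gives
$$\langle z_s^*-c_s,\ z_{s-1}^*-z_s^*\rangle\ge0 .$$
Therefore
$$\|z_s^*-c_s\|^2+\|z_s^*-z_{s-1}^*\|^2\le\|c_s-z_{s-1}^*\|^2. \tag{11}$$
Initially $\|z_0^*-c_0\|\le r_0$. By induction, Lemma 1 and (11) give
$$\mathbb E\|z_s^*-c_s\|^2\le r_s^2,\qquad\mathbb E\|c_{s+1}-z_s^*\|^2\le r_{s+1}^2,$$
and also $\mathbb E\|z_s^*-z_{s-1}^*\|^2\le r_s^2$ for $s\ge1$. It follows that
$$\mathbb E\|z_J^*-c_i\|\le\sum_{s\ge i}r_s\le2r_i,\qquad\mathbb E\|R_J(z_J^*)\|\le4\alpha(J+1).$$

By convexity, concavity and (2),
$$\operatorname{Gap}(z_J^*)\le\max_{p\in Z}\langle v^*,z_J^*-p\rangle\le4\|R_J(z_J^*)\|.$$
Since the gap is 2-Lipschitz,
$$\mathbb E\operatorname{Gap}(c_{J+1})\le16\alpha(J+1)+2r_{J+1}\le\epsilon .$$

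Each stage uses at most $100M$ cuts in expectation. The total is
$$O\big((d+\sqrt N/\epsilon)\log^3(Nd/\epsilon)\big).$$
Each cut costs $d+1$ values and $O(d)$ transmitted numbers. This proves the middle term of $\Psi$ for one game.

### A.3 The other two terms

For the term $Nd$, treat $f$ as the loss of a single worker. Then $K=d+1600$, and each cut costs $N(d+1)$ values and $O(Nd)$ transmitted numbers.

For the term $\epsilon^{-2}$, replace each stage by the iteration
$$z^{t+1}=\operatorname{Proj}_Z\Big(z^t-\frac{A_t}{\mu(t+1)}\Big),\qquad z^1=z_0,$$
where $A_t$ is computed at $z^t$ by a uniformly chosen worker, with $\rho=1/(t+1)$. Put $\Delta_t=\mathbb E\|z^t-z^*\|^2$. Averaging (3) over $j$ gives
$$\Delta_{t+1}\le\Big(1-\frac2{t+1}\Big)\Delta_t+\frac{38}{\mu^2(t+1)^2}.$$
By induction $\Delta_t\le38/(\mu^2t)$. After $\lceil152/(\mu r)^2\rceil$ steps this is at most $r^2/4$, which is all that Section A.2 needs. The total is $O(\epsilon^{-2}\log^3(1/\epsilon))$ steps.

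### A.4 Three levels

Solve the three games in order, each to expected gap $\epsilon/18$. After each game, keep only its first free block. Suppose all three gaps are at most $\epsilon$.

- In the first game, the maximum in the gap is at least $\Phi_1(\hat x_1)$, and the minimum is at most $\min\Phi_1$.
- In the second, the maximum is at least $\Phi_1(\hat x_1)$, and the minimum equals $\Phi_2(\hat x_1,\hat x_2)$.
- In the third, the gap equals $f(\hat x)-\Phi_2(\hat x_1,\hat x_2)$.

Hence $\hat x$ is an $\epsilon$-solution. By Markov's inequality, some gap exceeds $\epsilon$ with probability at most $1/6$. Stopping at six times the bound on the expected cost adds failure probability at most $1/6$. $\square$

## Appendix B. Proof of Theorem 2

Notation in this appendix is local. For an $n\times n$ matrix $G$ with independent standard Gaussian entries, we use the estimates [26, 27]
$$\Pr(\sigma_{\min}(G)\le t)\le3t\sqrt n,\qquad\Pr(\|G\|\ge2\sqrt n+t)\le e^{-t^2/2}. \tag{12}$$

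Moreover, $(\det G)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_n^2$. Thus $\mathbb E(\det G)^2=n!$. Since $\mathbb E\prod_{i\ge3}\chi_i^{-2}=1/(n-2)!$, Markov's inequality gives an absolute $c_1>0$ with
$$\Pr\big((\det G)^2\ge c_1n!/n^2\big)\ge0.95. \tag{13}$$

### B.1 The conditional mean of the determinant

**Lemma 2.** Let $G$ be a Gaussian $n\times n$ matrix with mean $M$ and covariance $I-\Pi$ on $\mathbb R^{n^2}$, where $0\preceq\Pi\preceq I$. If $n$ is large and $\|M\|_F^2+\operatorname{tr}\Pi\le n^2/32$, then
$$|\mathbb E\det G|\le2^{-n}\sqrt{n!}.$$

*Proof.* For a symmetric matrix $\Sigma$, let $\mathcal H_\Sigma=\exp\big(\frac12\sum_{u,v}\Sigma_{uv}\partial_u\partial_v\big)$ act on polynomials. If $\Sigma\succeq0$ and $\xi$ is standard Gaussian, then
$$\mathbb E\,P(M+\Sigma^{1/2}\xi)=\mathcal H_\Sigma P(M),\qquad\mathbb E\,P(M+\mathrm i\,\Sigma^{1/2}\xi)=\mathcal H_{-\Sigma}P(M).$$
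The determinant is affine in each entry, so $\mathcal H_I\det=\det$. Since $\mathcal H_{I-\Pi}=\mathcal H_{-\Pi}\mathcal H_I$, we obtain
$$\mathbb E\det G=\mathbb E\det(M+\mathrm i\,\Pi^{1/2}\xi).$$

Every complex matrix $T$ satisfies $|\det T|\le(\|T\|_F/\sqrt n)^n$. The function $\|\Pi^{1/2}\xi\|$ is 1-Lipschitz in $\xi$. By Gaussian concentration, its $L^n$ norm is at most $\sqrt{\operatorname{tr}\Pi}+C\sqrt n$. Finally, $\|M\|_F+\sqrt{\operatorname{tr}\Pi}\le n/4$. For large $n$,
$$|\mathbb E\det G|\le(\sqrt n/4+C)^n\le(0.3\sqrt n)^n\le2^{-n}\sqrt{n!},$$
where the last step uses $n!\ge(n/e)^n$. $\square$

### B.2 Linear systems shared among the workers

Let $G_1,\dots,G_N$ be independent block-diagonal matrices, each with $B$ independent standard Gaussian blocks of size $n\times n$. Put $G=N^{-1/2}\sum_jG_j$. Its blocks $G^1,\dots,G^B$ are standard Gaussian.

Let $b^1,\dots,b^B$ be uniform unit vectors, independent of the matrices and known to the algorithm. A *measurement* returns the value of one linear functional of one $G_j$.

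**Lemma 3.** Let $n$ be large. Suppose that an adaptive randomized algorithm makes at most $m$ measurements, which determine vectors $x^i$ together with the products $G^ix^i$. Suppose that, for an independent uniform block index $\iota$,
$$\Pr\big(\|x^\iota\|\le n\ \text{ and }\ \|G^\iota x^\iota-b^\iota\|\le n^{-4}\big)\ge\tfrac12. \tag{14}$$
Then $m>NBn^2/640$.

*Proof.* Assume $m\le NBn^2/640$. Let $\mathcal F$ record the random seed, the $b^i$, the index $\iota$ and all measurements.

**The conditional law.** Each functional is determined by the seed and earlier observations. By successive Gaussian conditioning, the $G_j$ are independent Gaussians given $\mathcal F$, with covariances $I-P_j$. Here $P_j$ projects onto the span of the functionals applied to $G_j$.

Thus $G^i$ is conditionally Gaussian, with some mean $M^i$ and covariance $I-\Pi^i$. The operator $\Pi^i$ is the average over $j$ of the $i$-th diagonal blocks of the $P_j$. Hence
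$$0\preceq\Pi^i\preceq I,\qquad\sum_i\operatorname{tr}\Pi^i\le m/N .$$
The law of total variance gives $\mathbb E\|M^i\|_F^2=\mathbb E\operatorname{tr}\Pi^i$.

Write $\Delta=\det G^\iota$. By Markov's inequality and (13), each of the following holds with probability at least $0.9$:
$$\|M^\iota\|_F^2+\operatorname{tr}\Pi^\iota\le\frac{n^2}{32},\qquad\mathbb E[\Delta^2\mid\mathcal F]\le10\,n!,\qquad\Pr\Big(\Delta^2\ge\frac{c_1n!}{n^2}\ \Big|\ \mathcal F\Big)\ge\frac12 .$$
Let $\mathcal E$ be the intersection of these three events with the event in (14). It is $\mathcal F$-measurable and has probability at least $0.2$.

**Both signs remain likely.** On $\mathcal E$, we have $\mathbb E[|\Delta|\mid\mathcal F]\ge\sqrt{c_1n!}/(2n)$. By Lemma 2, the positive and negative parts of $\Delta$ each have conditional mean at least $\sqrt{c_1n!}/(5n)$. By Cauchy–Schwarz, each sign has conditional probability at least $q=c_1/(250n^2)$.

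**Nearly singular matrices remain likely.** The function $h(T)=\operatorname{sign}(\det T)\,\sigma_{\min}(T)$ is 1-Lipschitz in the Frobenius norm. Indeed, $\sigma_{\min}$ is 1-Lipschitz, and a segment joining matrices with determinants of opposite sign contains a singular matrix. Given $\mathcal F$, the variable $h=h(G^\iota)$ is therefore a 1-Lipschitz function of a standard Gaussian vector.

Let $\Phi$ be the standard normal distribution function. On $\mathcal E$, after replacing $h$ by $-h$ if necessary,
$$\Pr(h<0\mid\mathcal F)=\Phi(s)\in[q,1/2]$$
for some $s\le0$. The Gaussian isoperimetric inequality gives, for $0<t\le1$,
$$\Pr(0\le h\le t\mid\mathcal F)\ge\Phi(s+t)-\Phi(s)\ge t\min\{\Phi'(s),\Phi'(1)\}\ge qt/3 .$$
The last step uses $\Phi'(s)\ge\sqrt{2/\pi}\,\Phi(s)$ for $s\le0$. Taking $t=n^{-5}$ yields
$$\Pr\big(\mathcal E,\ \sigma_{\min}(G^\iota)\le n^{-5}\big)\ge c\,n^{-7}. \tag{15}$$

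**Contradiction.** Let $v$ be a unit left singular vector for $\sigma_{\min}(G^\iota)$, chosen as a measurable function of $G^\iota$. On the event in (15),
$$|\langle v,b^\iota\rangle|\le n^{-5}\|x^\iota\|+n^{-4}\le2n^{-4}.$$
The vector $b^\iota$ is independent of $G^\iota$, and $\Pr(|\langle v,b^\iota\rangle|\le\tau)\le\tau\sqrt n$ for each fixed unit vector $v$. Together with (12), this bounds the probability in (15) by
$$3n^{-9/2}\cdot2n^{-7/2}=6n^{-8}.$$
This contradicts (15) for large $n$. $\square$

### B.3 Reduction to the nested problem

**Lemma 4.** There are absolute constants $n_0$ and $c>0$ such that, if $n_0\le n\le k$ and $\epsilon\,n\sqrt N\log^2(Nk)\le c$, then
$$Q\ge c\,Nkn/\log^2n .$$
The hard losses are bilinear up to a known linear term.

*Proof.* Put
$$B=\lfloor k/n\rfloor,\quad L=\lceil4\log_2n\rceil,\quad\delta=\frac1{330L},\quad\sigma=\frac\delta{\sqrt n},\quad\Gamma=1+8\sqrt n+4\sqrt{2\log(10NB)}.$$
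For a known vector $\beta\in\mathbb R^{nB}$ with $\|\beta\|\le1$, use the first $nB$ coordinates of $x_1$ and $x_2$ to define
$$f_j(x_1,x_2,x_3)=\frac1\Gamma\big\langle x_2,\ G_jx_1-\beta/\sqrt N\big\rangle .$$
By (12), with probability at least $0.9$ these losses satisfy Assumption 1 for every such $\beta$. Each value query is one measurement, and
$$\Phi_1(x_1)=\frac{\|Gx_1-\beta\|}{\Gamma\sqrt N}.$$
For small enough $c$, the hypothesis gives $\epsilon\Gamma\sqrt N\le\sigma\sqrt\delta$.

We apply an algorithm with budget $Q$ in $L$ rounds of iterative refinement, starting from $x^i=0$. Each round has three steps.

1. Form the residuals $\varrho^i=b^i-G^ix^i$. Set $\beta^i=\sigma\varrho^i/(\sqrt B\,\|\varrho^i\|)$, with $\beta^i=0$ if $\varrho^i=0$.
2. Run the algorithm $\lceil\log_3(10L)\rceil$ times. For each first-level output $\xi$, measure $G\xi$ with $NnB$ measurements. Keep the output with the least $\|G\xi-\beta\|$.
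3. Add $(\sqrt B\,\|\varrho^i\|/\sigma)\,\xi^i$ to $x^i$.

With probability at least $0.8$, Assumption 1 holds and every round contains a successful run. Work on this event.

Let $\gamma$ be the fraction of blocks with $\sigma_{\min}(G^i)<\sigma$. By (12), $\mathbb E\gamma\le3\delta$. Solving $G^i\xi^i=\beta^i$ on the other blocks gives a point of the unit ball with residual at most $\sigma\sqrt\gamma$. The retained output therefore satisfies
$$\|G\xi-\beta\|^2\le2\sigma^2(\gamma+\delta),\qquad\|\xi\|\le1 .$$
In each round, all but a fraction $8(\gamma+\delta)+\delta$ of the blocks thus satisfy
$$\|G^i\xi^i-\beta^i\|\le\frac\sigma{2\sqrt B},\qquad\|\xi^i\|\le\frac1{\sqrt{\delta B}}.$$

If a block satisfies both inequalities in every round, its residual shrinks by a factor of at least two in every round. It ends with
$$\|G^ix^i-b^i\|\le n^{-4},\qquad\|x^i\|\le\frac2{\sigma\sqrt\delta}\le n$$
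for large $n$. So the event in (14) has probability at least $0.8-33L\delta=0.7$. The products $G^ix^i$ are known from the measurements in step 2. Lemma 3 gives
$$L\lceil\log_3(10L)\rceil\,(Q+NnB)>NBn^2/640 .$$
Since $nB\ge k/2$, the claim follows for $n\ge n_0$. $\square$

### B.4 Choice of parameters

We use the following bound of Zhang et al., which is the Euclidean, unregularized case of [16, Theorem 3.3]. Let $k$ be large and $\epsilon$ small, and put $s=\min\{k,\epsilon^{-2}\}$. Minimizing 1-L 	ipschitz convex functions over the unit ball of $\mathbb R^k$ to accuracy $\epsilon$, with probability $2/3$, requires at least $c\,ks/\log(es)$ exact values.

Give every worker the same such function of $x_1$. With $\lambda=\log(k/\epsilon)$, this yields
$$Q\ge c\,k\min\{k,\epsilon^{-2}\}/\lambda. \tag{16}$$

An instance with $N'\le N$ workers embeds in one with $N$ workers. Repeat each loss $\lfloor N/N'\rfloor$ times and give the remaining workers the zero loss. This scales the objective by a known factor in $[1/2,1]$.

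Put $U=c'/(\epsilon\lambda^2)$ for a small constant $c'$. Lemma 4, applied with accuracy $2\epsilon$, gives $Q\ge cN'kn/\lambda^2$ whenever
$$N'\le N,\qquad n_0\le n\le k,\qquad n\sqrt{N'}\le U .$$
If $U\ge n_0$, choose
$$N'=\min\{N,\lfloor(U/n_0)^2\rfloor\},\qquad n=\min\{k,\lfloor U/\sqrt{N'}\rfloor\}.$$
Then $N'n\ge c\min\{U^2,\sqrt N\,U,Nk\}$, and so
$$Q\ge c\,k\min\{\epsilon^{-2},\ \sqrt N/\epsilon,\ Nk\}/\lambda^6. \tag{17}$$
If $U<n_0$, then $\epsilon^{-2}=O(\lambda^4)$ and (17) follows from (16). Finally,
$$\Psi(N,k,\epsilon)\le\min\{k,\epsilon^{-2}\}+\min\{\epsilon^{-2},\sqrt N/\epsilon,Nk\},$$
so (16) and (17) prove Theorem 2. $\square$

### B.5 Proof of Corollary 1

The first statement combines Theorems 1 and 2.

With subgradients, use $g\in\partial f_j(p)$ and $e=0$ in place of Proposition 1. The bound $\|A\|\le6$ still holds, and each cut from a worker costs one query. This gives the upper bound.

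For the lower bound, a value and gradient of a loss in Lemma 4 can be simulated with $2k+1$ measurements. Applying the reduction to the simulated algorithm gives (17) with a factor $k$ removed. The role of (16) is played by the classical randomized first order bound $\widetilde\Omega(\min\{k,\epsilon^{-2}\})$ for Lipschitz convex minimization on the unit ball [28]. $\square$

## Appendix C. Proofs of Propositions 1 and 2

### C.1 Proof of Proposition 1

The estimator follows [9]. Put $\tau=\rho/(6\sqrt d)$ and $h=\rho\tau/(8d)$, and draw $p'$ uniformly from $p+[-\tau,\tau]^d$. Almost surely $f_j$ is differentiable at $p'$. Let $v'=(\nabla_xf_j,-\nabla_yf_j)(p')$, which has norm at most 1.

With $\mathbf e_i$ the $i$-th coordinate vector, define
$$\tilde g_i=\pm\frac{f_j(p'+h\mathbf e_i)-f_j(p')}h,$$
using the plus sign on $x$-coordinates and the minus sign on $y$-coordinates. Let $g$ be the projection of $\tilde g$ onto the unit ball.

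Along coordinate $i$, the signed function $\phi=\pm f_j$ is convex and 1-Lipschitz. For almost every $s$,
$$0\le\frac{\phi(s+h)-\phi(s)}h-\phi'(s)\le\phi'(s+h)-\phi'(s).$$
The average of the right side over an interval of length $2\tau$ is at most $h/\tau$. Hence
$$\mathbb E\|g-v'\|\le\mathbb E\|\tilde g-v'\|\le dh/\tau .$$

For $z\in Z$ and $v\in\partial f_j(z)$, monotonicity gives $\langle v'-v,p'-z\rangle\ge0$. Therefore
$$\langle g-v,p-z\rangle\ge-\big(3\tau\sqrt d+4\|g-v'\|\big)=:-e,$$
and $\mathbb Ee\le\rho$. $\square$

### C.2 Proof of Proposition 2

Let $\theta^\circ$ be the barycenter of $\nu$. We use three standard facts, with inner products taken in the metric $|\cdot|$.

1. Every exponential tilt of $\nu$ has covariance at most $I$, by the Brascamp–Lieb inequality [24]. Hence $\int e^{\langle\xi,\theta-\theta^\circ\rangle}d\nu\le e^{|\xi|^2/2}$ for every $\xi$.
2. Under a log-concave probability density, a closed halfspace containing the barycenter has mass at least $1/e$ [25].
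3. For convex $\ell$, the function $s\mapsto\nu\{\ell\le s\}$ is log-concave, by Prékopa's theorem [24].

Let $\ell_m$ be the function after step $m$, and put $\psi_m(s)=e^{-s}\nu\{\ell_m\le s\}$. Each $\psi_m$ is log-concave, and $\psi_{m+1}\le\psi_m$.

**Each query removes mass.** Suppose step $m$ makes a query, so that $\nu(C)=e^{-h}$ with $h<2m/5$. Let $\theta^C=(p,w^C)$ be the conditional barycenter. Jensen's inequality and fact 1 give
$$\langle\xi,\theta^C-\theta^\circ\rangle\le|\xi|^2/2+h\qquad\text{for all }\xi .$$
Hence $|\theta^C-\theta^\circ|^2\le2h$. In particular, $\|p-z^\circ\|^2\le a^2m$. By (4),
$$\ell_p(\theta^C)=\eta\langle w_j^C-w_j^\circ,\,p-z^\circ\rangle\ge-\eta ab\,h>-m/5 .$$
By fact 2, the new cut removes at least a fraction $1/e$ of the mass of $C$. Since $1-1/e<e^{-2/5}$, induction gives
$$\nu\{\ell_m\le-m/5\}\le e^{-2m/5} \tag{18}$$
after every step, whether or not it makes a query.

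**An invariant.** We claim that after step $m$,
$$\psi_m(s)\le e^{(2-m)/5}\qquad\text{for all }s\ge-m/5. \tag{19}$$
For $m=1$, this follows from $\psi_1(s)\le e^{-s}$.

Suppose (19) holds and the visit continues. Then $\psi_m(s_0)>e^{(2-m)/5}$ for some $s_0<-m/5$. By (18), $\psi_m(-m/5)\le e^{-m/5}$. Log-concavity therefore gives $\psi_m(s)\le e^{-m/5}$ for all $s\ge-m/5$. For $-(m+1)/5\le s\le-m/5$, inequality (18) gives $\psi_m(s)\le e^{(1-m)/5}$. Since $\psi_{m+1}\le\psi_m$, this proves (19) for $m+1$.

**Termination.** The first cut is affine, with mean zero and Lipschitz constant $\kappa$. Markov's inequality and fact 1 give
$$\psi_m(s)\le e^{2s}\int e^{-3\ell_1}d\nu\le e^{2s+9\kappa^2/2}. \tag{20}$$
For $m\ge23\kappa^2$ and $s<-m/5$, this is at most $e^{-m/5}$. Together with (19), it forces the visit to stop.

**The integral.** At termination, $\psi_m\le e^{(2-m)/5}$ everywhere. Inequality (20) and the bound $\psi_m(s)\le e^{-s}$ also give $\psi_m(s)\le e^{5\kappa^2-|s|}$.

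Take the geometric mean of these two bounds, with weights $1-\omega$ and $\omega=1/(2+5\kappa^2)$. This yields
$$\psi_m(s)\le e^{7/5-m/10-\omega|s|}.$$
By Fubini's theorem,
$$\int e^{-\ell_m}d\nu=\int_{\mathbb R}\psi_m(s)\,ds\le2e^{7/5}(2+5\kappa^2)\,e^{-m/10}\le50(1+\kappa^2)\,e^{-m/10}.\qquad\square$$
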